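# The Complexity of Computing Multipliers for Mathematical Programs with Equilibrium Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under weak constraint qualifications, a local solution of a mathematical program with equilibrium constraints (MPEC) has an M-stationary multiplier. We ask how hard it is to find one when the solution is already known. We show that computing an exact M-stationary, or even C-stationary, multiplier at a given global solution of a linear MPEC is at least as hard as solving parity games. Indeed, unless these games can be solved in polynomial time, no polynomial-time test is both necessary for optimality and sufficient for C-stationarity. On the other hand, for rational data the problem lies in CLS and can be solved to relative accuracy ε in time polynomial in the input length and 1/ε. We also classify the necessary conditions between S- and C-stationarity that confine each biactive pair of multipliers to a fixed finite union of rational polyhedral cones. For each one not implied by M-stationarity, computing multipliers is PPAD-complete already for a constant ε.

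**Key words:** mathematical program with equilibrium constraints, M-stationarity, multipliers, parity games, PPAD, local search

**AMS subject classification:** 90C33, 90C46, 90C60, 68Q17

## 1 Introduction

This paper concerns the computation of multipliers for the problem

$$
\begin{aligned}
\text{(MPEC)}\quad \min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& G(z)\ge 0,\quad H(z)\ge 0,\quad G(z)^\top H(z)=0,
\end{aligned}
$$

where $f,g,h,G,H$ are continuously differentiable maps from $R^n$ to $R,R^p,R^q,R^m,R^m$ respectively. We call the problem *linear* if all of them are affine.

At a known solution of a nonlinear program, a KKT multiplier is found by linear programming whenever one exists. The same is true of the S-, A- and W-stationary multipliers of MPEC. The M- and C-stationary conditions (see [15, 18]) require nonconvex sign restrictions that the KKT multipliers of a branch need not satisfy. Ye [18] showed that M-stationarity holds under the MPEC Abadie constraint qualification (see also [9]). She argued that it is the appropriate condition for MPEC, being second in strength only to S-stationarity. We ask whether the multiplier promised by her theorem can be found efficiently.

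Finite procedures are known. Gfrerer [10] uses an active set method, and Benko and Gfrerer [1] use quadratic programs, either to verify a strengthened M-stationary condition or to detect descent. Harder [11] obtains an M-stationary multiplier by maximizing a minimal norm over all branches. In [12] he derives necessary conditions strictly between S- and M-stationarity from the Poincaré–Miranda theorem, so M-stationarity is not literally the second strongest condition; see also Wang and Biegler [17]. Hardness results for nonsmooth stationarity, such as those of Tian and So [16], concern deciding whether an arbitrary point is stationary. They do not apply at a known solution, where the answer is yes.

We prove three results for rational data.

1. Finding an exact M- or C-stationary multiplier at the unique global solution of a linear MPEC is at least as hard as solving parity games. So is evaluating *any* test that accepts all such solutions and accepts only C-stationary points (§4.1).
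2. Finding an M-stationary multiplier or a linearized descent direction belongs to CLS = PPAD ∩ PLS, and has a fully polynomial approximation scheme (§3).
3. Consider the necessary conditions between S- and C-stationarity given by a fixed finite union of rational polyhedral cones in the plane. For each one that is not implied by M-stationarity, the corresponding problem is PPAD-complete even at constant accuracy (§4.2).

The last two results give a computational form of the thesis of [18]. Unless PPAD is solvable in polynomial time, M-stationarity is the strongest condition in this family whose multipliers can be approximated efficiently. For exact M-stationary multipliers our upper and lower bounds do not match, and we do not prove CLS-completeness.

Throughout, $e$ is a vector of ones, $d_I$ is the subvector of $d$ indexed by $I$, and dist is distance in the maximum norm. The symmetric difference of sets is denoted by $\triangle$.

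## 2 Stationary conditions and the multiplier problem

Fix a feasible point $z^*$ and let

$$
\begin{aligned}
I_g&:=\{i: g_i(z^*)=0\}, &\alpha&:=\{i:G_i(z^*)=0<H_i(z^*)\},\\
\beta&:=\{i:G_i(z^*)=0=H_i(z^*)\}, &\gamma&:=\{i:G_i(z^*)>0=H_i(z^*)\}.
\end{aligned}
$$

We assume $\beta\neq\emptyset$. All gradients are taken at $z^*$.

### 2.1 Dual stationary conditions

Let $\Lambda$ be the polyhedron of W-stationary multipliers, that is, of all $\lambda=(\lambda^g_{I_g},\lambda^h,\lambda^G,\lambda^H)$ with

$$
0=\nabla f+\sum_{i\in I_g}\lambda_i^g\nabla g_i+\sum_{i=1}^q\lambda_i^h\nabla h_i-\sum_{i=1}^m[\lambda_i^G\nabla G_i+\lambda_i^H\nabla H_i], \tag{1}
$$

$$
\lambda^g_{I_g}\ge0,\qquad \lambda^G_\gamma=0,\qquad \lambda^H_\alpha=0. \tag{2}
$$

We write $\lambda_i:=(\lambda_i^G,\lambda_i^H)$ and $\lambda_\beta:=(\lambda^G_\beta,\lambda^H_\beta)$.

**Definition 2.1 (K-multiplier)** *Let $K\subseteq R^2$ be a closed cone and $\varepsilon\ge0$. A vector $\lambda\in\Lambda$ is an $\varepsilon$-approximate $K$-multiplier if*

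$$
\operatorname{dist}(\lambda_i,K)\le\varepsilon\|\lambda_\beta\|_\infty\qquad\forall i\in\beta.
$$

*For $\varepsilon=0$ it is called a $K$-multiplier.*

The S-, M- and C-multipliers correspond to

$$
K_S:=R^2_+,\qquad K_M:=R^2_+\cup\{(a,b):ab=0\},\qquad K_C:=\{(a,b):ab\ge0\}.
$$

**Definition 2.2 (Admissible cone)** *A cone $K$ is admissible if it is a finite union of rational polyhedral cones and $K_S\subsetneq K\subseteq K_C$.*

The minimal admissible cones consist of $R^2_+$ and one ray in $-R^2_+$. Conditions of this type are due to Harder [12].

### 2.2 The multiplier problem

Each $S\subseteq\beta$ determines the branch of MPEC on which $G_i=0$ for $i\in\alpha\cup S$ and $H_i=0$ for all other $i$. Its set of KKT multipliers is

$$
\Lambda(S):=\{\lambda\in\Lambda:\ \lambda^G_{\beta\setminus S}\ge0,\ \lambda^H_S\ge0\}.
$$

By a *descent direction* we mean a vector $d$ in the linearized cone of some branch with $\nabla f^\top d<0$. By Farkas' lemma, $\Lambda(S)$ is empty exactly when the branch $S$ has a descent direction. Linear programming produces either such a direction or a point of $\Lambda(S)$, which is an A-stationary multiplier.

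**Definition 2.3 (Multiplier problem)** *The input of $\mathrm{MULT}(K,\varepsilon)$ consists of the index sets and the gradients at $z^*$, assumed rational and of total bit length $L$. The task is to find either a descent direction or an $\varepsilon$-approximate $K$-multiplier. We write $\mathrm{MULT}(K)$ when $\varepsilon=0$.*

There is no descent direction at a local solution satisfying the MPEC Abadie constraint qualification, and in particular at a local solution of a linear MPEC. At such a point the task is to find a multiplier.

We use the following facts from complexity theory.

- PLS consists of the search problems reducible to finding a local maximum of an integer-valued function on bit strings, where the function and the neighbors of a string are computable in polynomial time.
- Suppose each instance determines a map $T$ of a unit cube into itself that is computable in polynomial time and has Lipschitz constant $2^{\mathrm{poly}(L)}$. Then finding $\theta$ with $\|T(\theta)-\theta\|_\infty\le\delta$, for $\delta>0$ given in binary, is in PPAD [7, §2].
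- CLS = PPAD ∩ PLS [8]. Problems in these classes always have solutions, so they are not NP-hard unless NP = coNP [14].
- Rational convex quadratic programs can be solved exactly in polynomial time [13].

## 3 Upper bounds for computing multipliers

### 3.1 M-stationary multipliers

Define

$$
\varphi(S):=\min\{\|\lambda_\beta\|_2^2:\lambda\in\Lambda(S)\},
$$

with $\varphi(S)=+\infty$ if $\Lambda(S)$ is empty. The next lemma is a local and quantitative version of Harder's argument in [11].

**Lemma 3.1** *Suppose $\lambda$ attains $\varphi(S)$, $i\in\beta$ and $\lambda_i\notin K_M$. Then*

$$
\varphi(S\triangle\{i\})\ge\varphi(S)+\operatorname{dist}(\lambda_i,K_M)^2 .
$$

**Proof.** By symmetry assume $i\notin S$. Then $\lambda_i^G>0>\lambda_i^H$. Let $P$ be the polyhedron obtained from $\Lambda(S)$ by deleting the constraint $\lambda_i^G\ge0$. This constraint is inactive at $\lambda$, so by convexity $\lambda$ also minimizes $\|\lambda_\beta\|_2^2$ over $P$. Hence $\lambda_\beta^\top(\mu_\beta-\lambda_\beta)\ge0$ for all $\mu\in P$. Every $\mu\in\Lambda(S\cup\{i\})$ lies in $P$ and has $\mu_i^H\ge0$. Therefore

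$$
\|\mu_\beta\|_2^2\ge\|\lambda_\beta\|_2^2+\|\mu_\beta-\lambda_\beta\|_2^2\ge\varphi(S)+(\lambda_i^H)^2.
$$

The assertion follows because $(\lambda_i^G,0)\in K_M$. ∎

**Theorem 3.1 (Local search for M-multipliers)** *$\mathrm{MULT}(K_M)$ belongs to PLS. For rational $\varepsilon\in(0,1]$, $\mathrm{MULT}(K_M,\varepsilon)$ can be solved in time polynomial in the input length and $1/\varepsilon$.*

**Proof.** The value $\varphi(S)$ and a minimizer are computable in polynomial time. Hence there is $\ell=\mathrm{poly}(L)$ such that every finite value of $\varphi$ is a fraction with numerator and denominator at most $2^\ell$.

Give $S$ the integer value $\lfloor2^{2\ell}\varphi(S)\rfloor$, or $2^{3\ell}+1$ if $\varphi(S)=+\infty$. This preserves strict inequalities between values of $\varphi$. Let the neighbors of $S$ be the sets $S\triangle\{i\}$. At a local maximum, either $\Lambda(S)$ is empty and we obtain a descent direction, or the minimizer is an M-multiplier by Lemma 3.1.

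For the second assertion, start from any $S$. Stop if $\Lambda(S)$ is empty or its minimizer $\lambda$ is an $\varepsilon$-approximate M-multiplier. Otherwise choose $i$ with $\operatorname{dist}(\lambda_i,K_M)>\varepsilon\|\lambda_\beta\|_\infty$ and replace $S$ by $S\triangle\{i\}$. In this case $\varphi(S)\ge2^{-\ell}$, and Lemma 3.1 shows that $\varphi$ grows by a factor of at least $1+\varepsilon^2/(2|\beta|)$. So there are $O(|\beta|\ell/\varepsilon^2)$ steps. ∎

### 3.2 Multipliers for an arbitrary admissible cone

The existence proof in [12] combines the multipliers of all $2^{|\beta|}$ branches. We use an interpolation that involves only $|\beta|+1$ of them at each point.

**Theorem 3.2** *For every admissible cone $K$, $\mathrm{MULT}(K)$ belongs to PPAD.*

**Proof.** Choose a rational $(a_0,b_0)\in K\setminus R^2_+$. Since $K\subseteq K_C$, we have $a_0,b_0\le0$. Let $\psi(a,b)$ be the projection of $a_0b-b_0a$ onto the interval $[\min\{a,0\},\max\{-b,0\}]$. Then

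$$
a\ge0\Rightarrow\psi(a,b)\ge0,\qquad b\ge0\Rightarrow\psi(a,b)\le0,\qquad \psi(a,b)=0\Rightarrow(a,b)\in K. \tag{3}
$$

Only the last implication needs comment. It is trivial for $a,b\ge0$. If $a,b<0$, then $\psi=0$ gives $a_0b=b_0a$. If $a\ge0>b$, it forces the nonnegative terms $a_0b$ and $-b_0a$ to vanish, so $a_0=a=0$. The case $b\ge0>a$ is symmetric. In these three cases $(a,b)$ is a positive multiple of $(a_0,b_0)$.

Let $\lambda^S$ be the point of $\Lambda(S)$ returned by a fixed polynomial-time algorithm, and put $\lambda^S=0$ if $\Lambda(S)$ is empty. For $\theta\in[0,1]^\beta$ define

$$
\lambda(\theta):=\int_0^1\lambda^{\{i:\,\theta_i>s\}}\,ds .
$$

This is a convex combination of at most $|\beta|+1$ of the vectors $\lambda^S$. It is continuous in $\theta$ and affine once the order of the coordinates is fixed. Moreover $\lambda_i^G(\theta)\ge0$ if $\theta_i=0$, and $\lambda_i^H(\theta)\ge0$ if $\theta_i=1$.

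Let $T_i(\theta)$ be the projection of $\theta_i+\psi(\lambda_i(\theta))$ onto $[0,1]$. By (3), every fixed point of $T$ satisfies $\psi(\lambda_i(\theta))=0$, and hence $\lambda_i(\theta)\in K$, for all $i\in\beta$. If a set $S$ occurring in $\lambda(\theta)$ has $\Lambda(S)=\emptyset$, we obtain a descent direction. Otherwise $\lambda(\theta)\in\Lambda$ is a $K$-multiplier.

It remains to compute an exact fixed point. Fixing the outcomes of the comparisons made in evaluating $T$ gives a closed polyhedron on which $T$ is affine. Both the polyhedron and the affine map have descriptions of length $\mathrm{poly}(L)$. Thus $T$ has Lipschitz constant $2^{\mathrm{poly}(L)}$. Also, the minimum of $\|T(\theta)-\theta\|_\infty$ on such a polyhedron is the value of a linear program of polynomial size, so it is either zero or larger than some $\delta=2^{-\mathrm{poly}(L)}$. Finding a point with residual at most $\delta$ is in PPAD. Solving the linear program on its polyhedron then gives a fixed point. ∎

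**Corollary 3.1** *If $K$ is admissible and contains $K_M$, then $\mathrm{MULT}(K)$ belongs to CLS.*

## 4 Lower bounds for computing multipliers

### 4.1 M- and C-stationary multipliers

If $z^*$ need not be a solution, a lower bound is easy, because the difficulty can be placed in the descent direction.

**Proposition 4.1** *The linear complementarity problem with a P-matrix reduces in polynomial time to $\mathrm{MULT}(K)$, for every admissible $K$.*

**Proof.** Given a P-matrix $M$ and a vector $c$, minimize $-t$ subject to complementarity between $G=y$ and $H=My+tc$. Take $z^*=0$. Equation (1) gives $c^\top\lambda^H=-1$ and $\lambda^G=-M^\top\lambda^H$. A C-multiplier would satisfy $\lambda^H_i(M^\top\lambda^H)_i\le0$ for all $i$. Since $M^\top$ is a P-matrix, this forces $\lambda^H=0$ [4, Theorem 3.3.4], a contradiction. The output is therefore a descent direction $(y,t)$, and $y/t$ solves the complementarity problem. ∎

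At a solution the difficulty has to lie in the multiplier itself. The value equations of a game can be written as complementarity constraints, but a C-multiplier for them may in effect choose the moves of both players. It need not describe optimal play.

Our remedy is to let an enlarged game compute a certificate for the winner of the original game, and to let the objective function check that certificate. Whatever moves a multiplier chooses, the resulting values stay in the unit cube, where only a valid certificate passes the check.

A *parity game* is a finite directed graph in which each vertex $v$ has an owner, Even or Odd, a positive integer priority $\pi(v)$, and two successors $v^0,v^1$, possibly equal. The owner of the current vertex chooses the next one. Even wins an infinite play if the least priority occurring infinitely often is even. We may assume that no priority exceeds the number of vertices plus one.

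From each vertex exactly one player has a winning strategy, and it can be taken *positional*, that is, given by one choice at each of that player's vertices [6]. The winner can be found in quasipolynomial time [2]. To our knowledge no polynomial-time algorithm is known.

**Lemma 4.1** *Given a parity game $\mathcal G$ and a vertex $v_0$, one can construct in polynomial time a parity game $\mathcal G'$, with polynomially bounded priorities, and a formula $\Phi$ in conjunctive normal form whose variables are vertices of $\mathcal G'$, such that:*

*(i) if Even wins $\mathcal G$ from $v_0$, then $\Phi$ is satisfied by making true exactly the vertices from which Even wins $\mathcal G'$;*

*(ii) if Odd wins $\mathcal G$ from $v_0$, then $\Phi$ is unsatisfiable.*

**Proof.** Let $u_1,\dots,u_r$ be Even's vertices, adding a dummy vertex if necessary so that $r\ge1$. Write $\mathcal G[b_1,\dots,b_j]$ for the game in which $u_i$ must move to $u_i^{b_i}$ for each $i\le j$. Define bits $\sigma_1,\dots,\sigma_r$ successively by

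$$
\sigma_j=1\iff\text{Even wins }\mathcal G[\sigma_1,\dots,\sigma_{j-1},1]\text{ from }v_0 .
$$

If Even wins $\mathcal G[\sigma_1,\dots,\sigma_{j-1}]$ from $v_0$, she has a positional winning strategy, so she also wins $\mathcal G[\sigma_1,\dots,\sigma_j]$. Hence $\sigma$ is a winning strategy from $v_0$ whenever she has one.

We build $\mathcal G'$ in blocks whose edges lead into the same block or to vertices constructed earlier. With each block we add a mirror block. The mirror $\bar v$ of a new vertex $v$ has the opposite owner and priority $\pi(v)+1$, and its successors are the mirrors of the successors of $v$. The mirror of $\bar v$ is $v$. Every play eventually stays in one block, so mirroring a play reverses its winner. Thus Even wins from $\bar v$ exactly when Odd wins from $v$.

For $j=1,\dots,r$ we construct vertices $c_{j,0},c_{j,1}$ such that Even wins from $c_{j,b}$ exactly when $\sigma_j=b$. Block $j$ is a copy of $\mathcal G$ with two changes:

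- both edges leaving $u_j$ lead to $u_j^1$;
- for $i<j$ and $b\in\{0,1\}$, the edge from $u_i$ to $u_i^b$ is subdivided by a vertex of Odd with priority $\pi(u_i)$, whose other successor is $c_{i,b}$.

Let $c_{j,1}$ be the copy of $v_0$ and $c_{j,0}$ its mirror. If Even chooses $b\ne\sigma_i$ at $u_i$ with $i<j$, Odd wins by moving to $c_{i,b}$. If she chooses $b=\sigma_i$, that move loses for Odd. So the winner from $c_{j,1}$ is the winner of $\mathcal G[\sigma_1,\dots,\sigma_{j-1},1]$ from $v_0$, as required.

A positional strategy of Even wins from $v_0$ exactly when it leaves no reachable cycle whose least priority is odd. This can be checked in polynomial time. We can therefore construct a circuit of NOR gates that accepts exactly the winning strategies in $\{0,1\}^r$. Represent its inputs by $c_{1,1},\dots,c_{r,1}$. Proceeding through the circuit, represent a gate with inputs $u,v$ by a new block consisting of one vertex $w$ of Odd, with priority 1 and successors $\bar u,\bar v$. Then Even wins from $w$ exactly when this gate has value 1 on input $\sigma$.

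Let $\Phi$ consist of the usual gate clauses

$$
\neg w\vee\neg u,\qquad \neg w\vee\neg v,\qquad w\vee u\vee v,
$$

together with a clause asserting the output gate. If Even wins from $v_0$, the circuit accepts $\sigma$, which proves (i). Any assignment satisfying $\Phi$ contains an accepted input, which proves (ii). ∎

Let $N$ be the number of vertices of $\mathcal G'$ and let $\delta\in(0,1)$. Put $\omega_v=1$ if $\pi(v)$ is even and $\omega_v=0$ otherwise. For $x\in R^N$ and $t\in R$ define

$$
F_v^b(x,t):=\delta^{\pi(v)}\omega_v t+(1-\delta^{\pi(v)})x_{v^b},\qquad b=0,1,
$$

and consider the system

$$
x_v=\begin{cases}\max\{F_v^0(x,t),F_v^1(x,t)\}&\text{if Even owns }v,\\ \min\{F_v^0(x,t),F_v^1(x,t)\}&\text{if Odd owns }v.\end{cases} \tag{4}
$$

The right-hand side is a contraction in $x$ for the maximum norm, and for $t=1$ it maps $[0,1]^N$ into itself. So for $t\ge0$ the unique solution is $tx^*$, where $x^*\in[0,1]^N$ is the solution for $t=1$.

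Replacing priorities by stopping probabilities in this way is due to Chatterjee and Fijalkow [3]. We include the estimate that we need.

**Lemma 4.2** *If Even wins $\mathcal G'$ from $v$, then $x_v^*\ge1-2N\delta$. Otherwise $x_v^*\le2N\delta$.*

**Proof.** Let Even follow a positional winning strategy from $v$, and let Odd choose at each of his vertices a fixed successor of least $x^*$-value. The play consists of a path followed by a cycle. Write $u^+$ for the chosen successor of $u$, and let $y=e-x^*$. Along the play,

$$
y_u\le\delta^{\pi(u)}(1-\omega_u)+(1-\delta^{\pi(u)})y_{u^+}.
$$

Let $w$ have the least priority $j$ on the cycle. Since $j$ is even, every odd priority on the cycle is at least $j+1$. Summing around the cycle gives $y_{w^+}\le N\delta^{j+1}+y_w$. Consequently

$$
y_w\le(1-\delta^j)y_{w^+}\le(1-\delta^j)y_w+N\delta^{j+1},
$$

so $y_w\le N\delta$. Summing along the path from $v$ to $w$ gives $y_v\le2N\delta$. For the second assertion, exchange the players and use $x^*$ in place of $y$. ∎

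Recall that the no nonzero abnormal multiplier constraint qualification (NNAMCQ) of [18] says that zero is the only M-multiplier when $\nabla f$ is replaced by $0$ in (1).

**Theorem 4.1 (Separating optimality from C-stationarity)** *Given a parity game and a vertex $v_0$, one can construct in polynomial time a linear MPEC with rational data, for which $z^*=0$ is feasible and satisfies NNAMCQ, such that:*

*(i) if Even wins from $v_0$, then $z^*$ is the unique global solution;*

*(ii) if Odd wins from $v_0$, then $z^*$ is not C-stationary.*

**Proof.** Take $\mathcal G'$ and $\Phi$ from Lemma 4.1. Let $C_1,\dots,C_k$ be the clauses of $\Phi$ and put $\delta=1/(8Nk)$. Identify the literals $v$ and $\neg v$ with the linear functions $x_v$ and $t-x_v$. For each vertex define

$$
(G_v,H_v):=\pm\big(x_v-F_v^0(x,t),\ x_v-F_v^1(x,t)\big),
$$

with the plus sign if Even owns $v$ and the minus sign otherwise. Consider the following problem in $z=(x,t,s)$:

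$$
\begin{aligned}
\min\quad&\sum_{j=1}^k s_j-\Big(k-\frac13\Big)t\\
\text{s.t.}\quad&-t\le0,\qquad l(x,t)-s_j\le0\quad(l\in C_j,\ j=1,\dots,k),\\
&G(z)\ge0,\quad H(z)\ge0,\quad G(z)^\top H(z)=0.
\end{aligned}
$$

Its data have polynomial length, all constraints are active at $0$, and the complementarity constraints are equivalent to (4).

Suppose Even wins. Every feasible point has $x=tx^*$. By Lemmas 4.1 and 4.2, each clause contains a literal with $l(x^*,1)\ge1-1/(4k)$. Hence

$$
f(z)\ge\Big(k-\frac14\Big)t-\Big(k-\frac13\Big)t=\frac t{12}.
$$

If $t=0$, then $x=0$ and $s\ge0$, so $f(z)>0$ unless $z=0$. This proves (i).

Now let $\lambda$ satisfy the C-stationary condition with $\nabla f$ replaced by $\lambda^f\nabla f$, where $\lambda^f\in\{0,1\}$. All functions are homogeneous linear, so

$$
\lambda^f f(z)+(\lambda^g)^\top g(z)=\sum_v[\lambda_v^GG_v(z)+\lambda_v^HH_v(z)]\qquad\forall z. \tag{5}
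$$

Since $\lambda_v^G\lambda_v^H\ge0$, we can write $\lambda_v=\mu_v(\theta_v,1-\theta_v)$ with $\mu_v\in R$ and $\theta_v\in[0,1]$. Consider the linear system

$$
x_v=\theta_vF_v^0(x,1)+(1-\theta_v)F_v^1(x,1)\qquad\forall v. \tag{6}
$$

Its right-hand side is again a contraction mapping the unit cube into itself. Thus (6) is nonsingular and its solution $x^\theta$ lies in $[0,1]^N$. The right-hand side of (5) vanishes at $(x^\theta,1,s)$ for every $s$.

If $\lambda^f=1$, choose $s_j=\max_{l\in C_j}l(x^\theta,1)$. Then $g(z)\le0$, and (5) gives $\sum_js_j\ge k-1/3$. Every $s_j$ is at most 1, so every $s_j$ is at least $2/3$. Making $v$ true exactly when $x^\theta_v>1/2$ therefore satisfies $\Phi$. By Lemma 4.1, this proves (ii).

If $\lambda^f=0$, choose $s=2e$. Then $g(z)<0$, and (5) gives $\lambda^g=0$. Now (5) and the nonsingularity of (6) give $\mu=0$. Hence NNAMCQ holds. ∎

**Corollary 4.1** *Parity games can be solved in polynomial time if either of the following exists:*

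*(i) an algorithm that, given a rational linear MPEC and its unique global solution, computes a C-multiplier in polynomial time;*

*(ii) a polynomial-time test on rational linear MPECs and their feasible points that accepts every unique global solution and accepts only C-stationary points.*

*The same holds with M in place of C.*

**Proof.** Apply either procedure to the problem of Theorem 4.1. The test in (ii) accepts exactly when Even wins. In (i), stop the algorithm at its polynomial time bound and check its output. It has produced a C-multiplier exactly when Even wins. Finally, every M-multiplier is a C-multiplier. ∎

Part (ii) covers every necessary condition that implies M-stationarity, including those of [1, 10, 12, 17]. By contrast, the test $\Lambda(\emptyset)\ne\emptyset$ takes polynomial time, accepts every local solution of a linear MPEC, and implies A-stationarity.

### 4.2 Conditions not implied by M-stationarity

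We reduce from PURE-CIRCUIT, which is PPAD-complete [5]. An instance consists of nodes and gates. Each gate involves three distinct nodes, and each node is the output of exactly one gate. One must assign values in $\{0,1,\bot\}$ to the nodes so that the following rules hold.

- A NOR gate has two inputs and one output. The output is 1 if both inputs are 0, and it is 0 if some input is 1.
- A PURIFY gate has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

**Lemma 4.3** *Let $\tau=1/20$. Given a square nonnegative integer matrix $B$ with row sums at most 8, it is PPAD-hard to find $x\ge0$ such that*

$$
|x_i-\max\{0,1-(Bx)_i\}|\le\tau\qquad\forall i. \tag{7}
$$

**Proof.** Use one coordinate for each node of a PURE-CIRCUIT instance. Read $x_i\le\tau$ as 0, $x_i\ge1/2$ as 1, and anything else as $\bot$.

For a NOR gate with inputs $i,j$ and output $l$, set $(Bx)_l=2x_i+2x_j$. If both inputs are 0, then $x_l\ge1-5\tau\ge1/2$. If one is 1, then $x_l\le\tau$.

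For a PURIFY gate with input $i$ and outputs $j,l$, add a coordinate $o$ and set

$$
(Bx)_o=2x_i,\qquad(Bx)_j=2x_o,\qquad(Bx)_l=8x_o .
$$

If $x_o\ge1/8$, then $x_l\le\tau$. Otherwise $x_j\ge3/4-\tau\ge1/2$. Input 0 gives $x_o\ge1-3\tau$, and hence $x_j,x_l\le\tau$. Input 1 gives $x_o\le\tau$, and hence $x_j,x_l\ge1-9\tau\ge1/2$. ∎

**Theorem 4.2 (Hardness beyond M-stationarity)** *Let $K$ be an admissible cone that does not contain $K_M$. There is a constant $\varepsilon_K>0$ such that $\mathrm{MULT}(K,\varepsilon)$ is PPAD-complete for every rational $\varepsilon\in[0,\varepsilon_K]$. Hardness holds for linear MPECs at a given global solution satisfying MPEC MFCQ.*

**Proof.** Membership follows from Theorem 3.2.

After exchanging $G$ and $H$ if necessary, we have $(0,-1)\notin K$. Since $K$ is a closed cone, there is a rational $\kappa\in(0,1]$ such that

$$
\kappa b\ge-|a|\qquad\forall(a,b)\in K. \tag{8}
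$$

Put $\eta=\kappa\tau/3$ and $\varepsilon_K=\eta\tau/8$. For $B$ as in Lemma 4.3, consider the problem in the vectors $u,v,t$:

$$
\begin{aligned}
\min\quad&e^\top t-e^\top v\\
\text{s.t.}\quad&v+B^\top v-\eta u-t\le0,\qquad -t\le0,\\
&u\ge0,\quad v\ge0,\quad u^\top v=0.
\end{aligned}
$$

At a feasible point, either $v_i=0\le t_i$, or $u_i=0$ and again $v_i\le t_i$. So the origin is a global solution. The gradients of $G=u$ and $H=v$ are linearly independent, and the direction $(0,0,e)$ keeps them zero while strictly decreasing every component of $g$. Thus MPEC MFCQ holds.

Let $x$ be the multiplier of the first group of inequalities. Conditions (1)–(2) become

$$
0\le x\le e,\qquad\lambda^G=-\eta x,\qquad\lambda^H=x+Bx-e .
$$

In particular $\|\lambda_\beta\|_\infty\le8$. For an $\varepsilon$-approximate $K$-multiplier and each $i$, there is therefore $(a,b)\in K$ with

$$
|a+\eta x_i|\le\eta\tau,\qquad|b-\lambda_i^H|\le\eta\tau .
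$$

We have $|a|\le2\eta$, so (8) gives $\lambda_i^H\ge-3\eta/\kappa=-\tau$. If $x_i>\tau$, then $a<0$. Since $K\subseteq K_C$, this forces $b\le0$, and so $\lambda_i^H\le\tau$. Hence

$$
x_i\ge1-(Bx)_i-\tau\qquad\text{and}\qquad x_i\le\max\{0,1-(Bx)_i\}+\tau .
$$

Together with $x\ge0$, these inequalities give (7). ∎

The choice $x=0$ is always an M-multiplier for this problem, so the difficulty comes entirely from excluding a neighborhood of one ray of $K_M$. Taking $K=K_M\cap\{(a,b):b\ge0\}$ shows that it is PPAD-hard to find an M-multiplier that is also a KKT multiplier of a *prescribed* branch. Theorem 3.1 depends on the freedom to change branches.

Combining Theorems 3.1 and 4.2 gives the classification.

**Theorem 4.3** *Let $K$ be an admissible cone.*

*(i) Suppose that not every problem in PPAD is solvable in polynomial time. Then $\mathrm{MULT}(K,\varepsilon)$ is solvable in polynomial time for every fixed $\varepsilon>0$ if and only if $K\supseteq K_M$.*

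*(ii) Suppose that PPAD is not contained in PLS. Then $\mathrm{MULT}(K)$ belongs to PLS if and only if $K\supseteq K_M$.*

The following table records the cost of finding a multiplier at a given solution of a rational linear MPEC.

| Condition | Exact multiplier | Approximate multiplier |
|---|---|---|
| S-stationarity | one linear program, but may not exist | may not exist |
| admissible $K\not\supseteq K_M$ | PPAD-complete | PPAD-complete for a constant $\varepsilon$ |
| admissible $K\supseteq K_M$, including M and C | in CLS, and at least as hard as parity games | polynomial in $L$ and $1/\varepsilon$ |
| A- and W-stationarity | one linear program | one linear program |

Whether $\mathrm{MULT}(K_M)$ is CLS-complete is left open.
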